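# A Short Soundness Proof for Causal Discovery with Cycles, Latent Variables & Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cyclic Causal Inference (CCI) algorithm of Strobl (2018) learns ancestral relations from conditional independence when feedback, latent variables and selection bias may all be present. Its original soundness proof repeatedly splices d-connecting paths and analyzes their colliders case by case. We prove the same theorem using walks confined to an ancestral set, for which colliders need no checking. Four short graphical lemmas, all proved here, then justify every step and all seven orientation rules. The only imported result is the global Markov property.

## 1. The Problem

Observational data may come from a system with feedback, omit some of its variables, and describe only a selected subpopulation. A causal discovery algorithm for such data needs a correctness guarantee that covers all three difficulties, and the guarantee should be easy to check.

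The FCI algorithm allows latent variables and selection bias in acyclic graphs (Spirtes et al., 2000; Zhang, 2008). The CCD algorithm allows cycles but no latent variables (Richardson, 1996). Strobl (2018) combined ideas from both in CCI, and his Theorem 2 states that CCI is sound. His argument uses sixteen lemmas and two corollaries. It imports a lemma for merging d-connecting paths, as well as a lemma of Spirtes et al. (1999) on inducing paths.

We know of no other proof. Mooij and Claassen (2020) show by a reduction to acyclic graphs that FCI is sound with cycles, but they assume faithfulness to σ-separation rather than d-separation. Claassen and Mooij (2023) simplify the theory of Markov equivalence under d-separation, without latent variables. Neither result covers CCI.

This paper gives a simpler proof. We express both d-connection and adjacency by one kind of walk, which has three benefits:

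1. The skeleton search is justified directly in the graph that the algorithm holds. One lemma replaces a chain of three.
2. Steps 2 to 6 follow from one lemma whose proof only compares sets and concatenates two walks.
3. The triangle lemma behind the orientation rules is read off a single walk. It also loses a non-adjacency hypothesis that is not available when Rule 7 fires.

Sections 2 and 3 fix the terminology. Section 4 states the algorithm and the theorem, Section 5 justifies each step, and Section 6 concludes. Section 7 discusses the wording of the algorithm and is not needed for the proof. Section 8 proves the four lemmas and the theorem.

## 2. Graph Terminology

Let $\mathbb G$ be a finite directed graph without self-loops, possibly with cycles. Its vertices are partitioned into observables $\mathbf O$, latent variables $\mathbf L$ and selection variables $\mathbf S$. Every vertex is its own ancestor.

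We write $\mathrm{An}(\mathbf Y)$ for the set of ancestors of $\mathbf Y\cup\mathbf S$, so **the ancestors of $\mathbf S$ are always included**. We abbreviate $\mathrm{An}(\{a,b\}\cup\mathbf W)$ to $\mathrm{An}(a,b,\mathbf W)$. Note that $\mathbf Y\subseteq\mathrm{An}(\mathbf Z)$ implies $\mathrm{An}(\mathbf Y)\subseteq\mathrm{An}(\mathbf Z)$. In particular, the relation
$$a\preceq b\iff a\in\mathrm{An}(b)$$
is transitive.

A *walk* is a sequence of vertices with a specified edge, of either direction, between consecutive ones. Vertices and edges may repeat. A *path* is a walk with distinct vertices. An interior visit to a vertex is a *collider* if both of its edges point into it, and a *non-collider* otherwise. A walk is *inside* a set that contains all of its vertices.

Let $a,b$ be distinct observables and $\mathbf W\subseteq\mathbf O\setminus\{a,b\}$. A path between $a$ and $b$ is

- *active* given $\mathbf W$ if its colliders lie in $\mathrm{An}(\mathbf W)$ and its non-colliders lie outside $\mathbf W\cup\mathbf S$;
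- *inducing* if its colliders lie in $\mathrm{An}(a,b)$ and its non-colliders are latent.

We say that $\mathbf W$ *separates* $a$ and $b$ if no path between them is active given $\mathbf W$. This is d-separation given $\mathbf W\cup\mathbf S$.

The algorithm works with graphs on $\mathbf O$ whose edges carry a tail, an arrowhead or a circle at each end. An asterisk stands for any mark. Thus $a ∗− b$, $a ∗→ b$ and $a ∗−∘ b$ have a tail, an arrowhead and a circle at $b$, respectively. An *undirected* edge $a − b$ has two tails.

A path $\langle a,b,c\rangle$ in such a graph is a *triangle* if $a$ and $c$ are adjacent, and is *unshielded* otherwise. An unshielded triple is a *v-structure* if $a ∗→ b ←∗ c$, and a *non-v-structure* otherwise. A path without arrowheads is *potentially undirected*.

## 3. Probabilistic Interpretation & Almost Ancestral Graphs

The *global Markov property* says that d-separation in $\mathbb G$ implies conditional independence. It holds for a density that factorizes according to a directed acyclic graph, or DAG (Lauritzen et al., 1990). It also holds for the equilibrium distribution of a linear structural equation model with independent errors (linear SEM-IE), whether or not its graph has cycles (Spirtes, 1995, Theorem 1). The converse implication is called *d-separation faithfulness*.

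The *maximal almost ancestral graph* (MAAG) of $\mathbb G$ has vertex set $\mathbf O$. Two vertices are adjacent in it exactly when an inducing path joins them in $\mathbb G$. The edge between $a$ and $b$ has a tail at $b$ if $b\preceq a$, and an arrowhead at $b$ otherwise. A *partially oriented MAAG* is obtained by replacing some of these marks with circles.

## 4. Overview of the Algorithm

We restate CCI in this notation. To *test* $\mathbf W$ for a pair $a,b$ is to ask an oracle whether $a$ and $b$ are independent given $\mathbf W\cup\mathbf S$. Under the Markov property and faithfulness, the test succeeds exactly when $\mathbf W$ separates $a$ and $b$.

**Algorithm 1 (CCI; Strobl, 2018).**

**Step 1.** Start with the complete graph on $\mathbf O$, with circles everywhere. As soon as a test for $a,b$ succeeds in this step, delete their edge and store the set as $\mathrm{Sep}(a,b)=\mathrm{Sep}(b,a)$.

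- (a) For $m=0,1,\dots$ and each ordered adjacent pair $a,b$, test the $m$-element sets of current neighbors of $a$ other than $b$.
- (b) Orient the result as in Step 2 to obtain $\mathbb G''$. Let $\text{PD-SEP}(a)$ consist of the vertices $v\ne a$ joined to $a$ in $\mathbb G''$ by a path on which every consecutive triple is a v-structure or a triangle.
- (c) For each ordered pair $a,b$ that is still adjacent, test the subsets of $\text{PD-SEP}(a)\setminus\{b\}$ by increasing size. Finally, reset all marks to circles.

**Step 2.** For each unshielded $\langle a,c,b\rangle$ with $c\notin\mathrm{Sep}(a,b)$, orient $a ∗→ c ←∗ b$.

**Step 3.** Suppose $a ∗−∘ c$, the vertices $a,b$ are non-adjacent, and $c\notin\mathrm{Sep}(a,b)$. If $\mathrm{Sep}(a,b)$ separates $c$ from neither $a$ nor $b$, orient $a ∗→ c$.

**Step 4.** For each v-structure $\langle a,d,b\rangle$, let $\mathbf R=\mathrm{Sep}(a,b)\cup\{d\}$. Test the sets $\mathbf R\cup\mathbf V$ with $\mathbf V\subseteq\text{PD-SEP}(a)\setminus(\mathbf R\cup\{b\})$ by increasing size. Store the first that separates $a$ and $b$, if any, as $\mathrm{SupSep}(a,d,b)$.

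**Step 5.** For each v-structure $\langle a,c,b\rangle$ and each edge $d ∗−∘ c$:

- (a) if $d\in\mathrm{Sep}(a,b)$ and $c\notin\mathrm{Sep}(a,b)$, orient $d ∗→ c$;
- (b) if $\langle a,d,b\rangle$ is a v-structure and $c\in\mathrm{SupSep}(a,d,b)$, orient $d ∗− c$.

**Step 6.** If $d ∗−∘ c$, and some $\mathbf W\ni d$ separates two vertices $a,b\ne c$ while $\mathbf W\cup\{c\}$ does not, orient $d ∗→ c$.

**Step 7.** Apply Rules 1–7 below, in any order, until nothing changes.

The rules need two definitions, both read in the current graph.

**Definition 1 (Witness).** Let $a$ and $b$ be adjacent, and let $c\neq b$. A *witness* for $\langle a,b,c\rangle$ is a common neighbor $w$ of $a$ and $b$ such that:

1. the edge between $a$ and $w$ has no tail at $w$;
2. the edge between $b$ and $w$ has no arrowhead;
3. a potentially undirected path avoiding $b$ joins $w$ to $c$, where $w=c$ is allowed.

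When a witness exists, Strobl calls the edge between $a$ and $b$ *potentially 2-triangulated* with respect to $c$.

**Definition 2 (Clear Path).** A path is *clear* if all of its consecutive triples are non-v-structures and none of them, except possibly the last, has a witness. Strobl's term is *non-potentially 2-triangulated*.

In Rules 1–3, the triple $\langle a,b,c\rangle$ is unshielded.

- **Rule 1.** If $a ∗→ b ∘−∗ c$, orient $b −∗ c$. If $a ∗→ b −∘ c$ and $\langle a,b,c\rangle$ has no witness, orient $b → c$.
- **Rule 2.** If $a ∗−∘ b ∗− c$ and $\langle a,b,c\rangle$ has no witness, orient $a ∗− b$.
- **Rule 3.** If $a ∗→ b − c$ and $\langle a,b,c\rangle$ has exactly one witness $w$, orient $a ∗→ w − b$. If, in addition, only one potentially undirected path avoiding $b$ joins $w$ to $c$, make its edges undirected.
- **Rule 4.** Suppose $a ∗→ b −∗ c$, and a path $\langle c=v_1,\dots,v_n=a\rangle$ with $n\ge3$ has $v_h −∗ v_{h+1}$ for all $h$ but one, where it has $v_h ∘−∗ v_{h+1}$. Make that circle an arrowhead.
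- **Rule 5.** If $v_h −∗ v_{h+1}$ for $1\le h<n$ and $v_1 ∘−∗ v_n$, orient $v_1 −∗ v_n$.
- **Rule 6.** Suppose $a ∗−∘ b$ and there is a clear path $\langle b,c,\dots,a\rangle$. If $\langle a,b,c\rangle$ is a non-v-structure with no witness, orient $a ∗− b$.
- **Rule 7.** Suppose $a ∗−∘ b$ and $d −∗ a ∗− d'$, and there are clear paths $\langle b,c,\dots,d\rangle$ and $\langle b,c',\dots,d'\rangle$, possibly with $c=d$ or $c'=d'$. If $\langle c,b,c'\rangle$ is a non-v-structure and neither $\langle a,b,c\rangle$ nor $\langle a,b,c'\rangle$ has a witness, orient $a ∗− b$.

We will prove the following.

**Theorem 1 (Soundness; Strobl, 2018, Theorem 2).** *Suppose the distribution factorizes according to a DAG $\mathbb G$, or arises from a linear SEM-IE with a possibly cyclic graph $\mathbb G$. Under d-separation faithfulness, the output of CCI is a partially oriented MAAG of $\mathbb G$.*

## 5. Algorithm Details

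### 5.1 Open Walks

**Definition 3 (Open Walk).** For $\mathbf W\subseteq\mathbf O$, a walk in $\mathbb G$ is *$\mathbf W$-open* if none of its non-colliders lies in $\mathbf W\cup\mathbf S$.

The definition asks nothing of colliders. A walk is $\mathbf O$-open exactly when all of its non-colliders are latent.

**Lemma 1.** *Let $a,b$ be distinct observables and $\mathbf W\subseteq\mathbf O\setminus\{a,b\}$.*

1. *$\mathbf W$ fails to separate $a$ and $b$ if and only if a $\mathbf W$-open walk joins them inside $\mathrm{An}(a,b,\mathbf W)$.*
2. *$a$ and $b$ are adjacent in the MAAG if and only if an $\mathbf O$-open walk joins them inside $\mathrm{An}(a,b)$.*

*In particular, no set separates two vertices that are adjacent in the MAAG.*

Part 1 is a walk version of the moral graph criterion of Lauritzen et al. (1990), whose extension to cycles was noted by Spirtes (1995). Our proof uses the standard device of minimizing the number of colliders, as in Mooij and Claassen (2020, Proposition 1), who follow Richardson and Spirtes (2002).

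### 5.2 Step 1: Skeleton Discovery

By Lemma 1, Step 1 never deletes an edge of the MAAG. The next lemma shows that it deletes every other edge.

**Lemma 2.** *If $a$ and $b$ are non-adjacent in the MAAG, then some subset of $\text{PD-SEP}(a)\setminus\{b\}$ separates them.*

The subset we use is a variant of the D-SEP set of Spirtes et al. (2000). The idea of moving a collider down to its first observable descendant also appears in the proof of Strobl's Lemma 2.

### 5.3 Steps 2 to 6: Orienting with Separating Sets

**Lemma 3.** *Let $\mathbf W$ separate $a$ and $b$.*

1. *If $c\in\mathrm{An}(a,b,\mathbf W)$ is an observable outside $\mathbf W\cup\{a,b\}$, then $\mathbf W$ separates $c$ from $a$ or from $b$.*
2. *If $c\in\mathrm{An}(a,b,\mathbf W)$ is an observable other than $a,b$, then $\mathbf W\cup\{c\}$ separates $a$ and $b$.*
3. *If $\mathbf R\subseteq\mathbf W$, then $\mathbf W\cap\mathrm{An}(a,b,\mathbf R)$ separates $a$ and $b$.*

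Statements of this kind go back to Richardson (1996) and Spirtes et al. (1999). Acid and de Campos (1996) likewise study separating sets in DAGs by restricting to an ancestral set.

*Steps 2, 3 and 5(a).* In each case $\mathbf W=\mathrm{Sep}(a,b)$ omits $c$ and separates $c$ from neither $a$ nor $b$. Step 3 tests this, and in the other two cases $c$ is adjacent to both $a$ and $b$. Part 1 gives $c\notin\mathrm{An}(a,b,\mathbf W)$. An arrowhead at $c$ is therefore correct on any edge to $a$, to $b$ or to a member of $\mathbf W$.

*Step 6.* Part 2 gives $c\notin\mathrm{An}(a,b,\mathbf W)$, so $c\not\preceq d$.

*Steps 4 and 5(b).* Every search tries smaller sets first, and neighborhoods only shrink during Step 1(a). Hence no proper subset of $\mathrm{Sep}(a,b)$ separates $a$ and $b$. Neither does any proper subset of $\mathrm{SupSep}(a,d,b)$ that contains $\mathrm{Sep}(a,b)\cup\{d\}$. Part 3, first with $\mathbf R=\emptyset$ and then with $\mathbf R=\mathrm{Sep}(a,b)\cup\{d\}$, yields
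$$\mathrm{Sep}(a,b)\subseteq\mathrm{An}(a,b),\qquad \mathrm{SupSep}(a,d,b)\subseteq\mathrm{An}(a,b,d).\tag{1}$$
In Step 5(b), the v-structure at $c$ gives $c\notin\mathrm{An}(a,b)$. So $c\preceq d$ by (1), and the tail is correct.

### 5.4 Step 7: Orientation Rules

**Lemma 4.** *Let $a ∗→ b$ in the MAAG, and let $c\ne b$ be an observable with $b\preceq c\preceq b$. Then the MAAG contains $a ∗→ w − b$ for some $w$ that is joined to $c$ by a path of undirected edges avoiding $b$. Possibly $w=c$.*

This extends Strobl's Lemma 10, which assumes that $a$ and $c$ are non-adjacent. Rule 7 makes no such assumption. Otherwise, our deduction of the rules follows his.

Assume that the current graph is a partially oriented MAAG. We record three facts.

**(A)** *If $\langle a,b,c\rangle$ is a non-v-structure, then $b\preceq a$ or $b\preceq c$.*

Step 2 did not orient this triple, so $b\in\mathrm{Sep}(a,c)$ and (1) applies.

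**(B)** *Let $b$ be adjacent to $a$ and $c$, with $b\not\preceq a$ and $b\preceq c$. If $\langle a,b,c\rangle$ has no witness, then $c\not\preceq b$.*

Otherwise Lemma 4 supplies a vertex $w$. Since every current mark is correct or a circle, $w$ is a witness.

**(C)** *Under the hypotheses of (B), every clear path $\langle b,c,\dots,d\rangle$ has $b\preceq d$.*

Use induction on the length of the path. The case $d=c$ is immediate. Otherwise let $e$ follow $c$. We have $c\not\preceq b$ by (B), so $c\preceq e$ by (A). If $e=d$, we are done. If not, $\langle b,c,e\rangle$ has no witness, and the induction hypothesis for $\langle c,e,\dots,d\rangle$ gives $c\preceq d$.

Each rule now places only correct marks.

- *Rule 1.* The tail follows from (A) and the arrowhead from (B).
- *Rule 2.* If $b\not\preceq a$, then $b\preceq c$ by (A) and $c\not\preceq b$ by (B). This contradicts the tail at $c$.
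- *Rule 3.* The vertex given by Lemma 4 is a witness, and its path to $c$ is potentially undirected in the current graph. By uniqueness, these are the vertex and the path that the rule orients.
- *Rule 4.* A tail in place of the circle would give $b\preceq a$ by transitivity, contradicting $a ∗→ b$.
- *Rule 5.* This is transitivity of $\preceq$.
- *Rule 6.* If $b\not\preceq a$, then $b\preceq c$ by (A) and $b\preceq a$ by (C), a contradiction.
- *Rule 7.* By (A) and symmetry, assume $b\preceq c$. If $b\not\preceq a$, then (C) gives $b\preceq d\preceq a$, a contradiction.

## 6. Conclusion

Connection and adjacency both amount to the existence of an open walk inside an ancestral set. Such walks can be shortened and joined without tracking the descendants of their colliders. This yields a short, self-contained proof that CCI is sound with cycles, latent variables and selection bias.

## 7. Appendix: Reading the Algorithm

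A few passages of Strobl (2018) admit more than one reading. We compute PD-SEP in $\mathbb G''$, as his Lemma 4 specifies, and we stop Step 4 at the first success, as his Section 9.3 specifies. In Rule 3 we count only paths that avoid $b$. Counting all paths would make the rule fire less often, so the proof covers that reading too.

We also use four conventions:

1. A witness for $\langle a,b,c\rangle$ may equal $c$.
2. Rule 7 requires both of its triples to lack a witness.
3. Rules 2 and 7 concern witnesses for $\langle a,b,c\rangle$ rather than $\langle b,a,c\rangle$.
4. A non-v-structure is unshielded.

These do not weaken the theorem, because reversing any one of them makes it false. To see this, let $\mathbb G$ have eight vertices, all observable, and the edges
$$1\to3\leftarrow2,\quad 1\to4\leftarrow2,\quad 3\to5\leftarrow4,\quad 5\to6,\quad 4\to7,\quad 3\to8,\quad 6\to7\to8\to6.$$
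Its MAAG makes the cycle undirected and adds $3\to7$, $4\to6$ and $5\to8$.

Exchanging the labels 5 and 7 preserves all separations. Indeed, the moral graph of $\mathbb G$ is the skeleton of the MAAG together with $1 − 2$ and $3 − 4$, and it is invariant under the exchange. By the moral graph criterion, it decides every query that involves 6, 7 or 8. It also decides the other queries that involve 5, since it restricts to the moral graph of $\{1,\dots,5\}$ and the cycle attaches only to the clique $\{3,4,5\}$. The remaining queries involve neither 5 nor 7.

Now $6\preceq5$ is false before the exchange and true after it. A sound algorithm must therefore finish with $5 ∗−∘ 6$.

Consider the final graph of a sound version of CCI. Steps 2 and 3, with $\mathrm{Sep}(1,2)=\emptyset$ and $\mathrm{Sep}(3,4)=\{1,2\}$, put an arrowhead on every edge that meets 1, 3 or 4. Rule 1 then gives $3 −∗ 5$, $4 −∗ 5$, $7 −∗ 6$ and $8 −∗ 6$. The common neighbors of 5 and 6 are 4 and 8. Hence $\langle5,6,4\rangle$, $\langle6,4,1\rangle$, $\langle4,1,3\rangle$ and all triples $\langle6,5,c\rangle$ have no witness, and the only candidate for $\langle5,6,8\rangle$ is 8 itself.

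- If convention 1, 2 or 3 is reversed, Rule 7 fires with the paths $\langle6,8,3\rangle$ and $\langle6,4\rangle$.
- If convention 3 is reversed, Rule 2 also fires on $5 ∗−∘ 6 ∗− 7$.
- If convention 4 is reversed, Rule 6 fires with the path $\langle6,4,1,3,5\rangle$.

Each of these replaces the circle at 6 with a tail, contradicting soundness.

## 8. Appendix: Proofs

### 8.1 Open Walks

We use two observations.

**Ancestry.** Every vertex on a walk is an ancestor of an endpoint or of a collider. To see this, follow outgoing edges along the walk for as long as possible.

**Shortcutting.** Deleting the stretch between two visits to a vertex $v$ keeps a $\mathbf W$-open walk $\mathbf W$-open, and does not increase the number of colliders. Only the merged visit needs checking, and only when it is interior. If $v\in\mathbf W\cup\mathbf S$, both visits were colliders, so the merged visit is one too. Whenever the merged visit is a collider, arrows entered the stretch from both sides, so the stretch (with its two ends) already contained a collider.

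*Proof of Lemma 1.* By ancestry, an active path is a $\mathbf W$-open walk inside $\mathrm{An}(a,b,\mathbf W)$, and an inducing path is an $\mathbf O$-open walk inside $\mathrm{An}(a,b)$. Conversely, an $\mathbf O$-open walk inside $\mathrm{An}(a,b)$ shortcuts to an inducing path.

It remains to prove the converse in part 1. Among the $\mathbf W$-open walks from $a$ to $b$ inside $\mathrm{An}(a,b,\mathbf W)$, take one with the fewest colliders. By shortcutting, we may assume that it is a path. Suppose it has a collider $z\notin\mathrm{An}(\mathbf W)$. Then $z$ has a directed path to an endpoint, say $b$, and this path avoids $\mathbf W\cup\mathbf S$. Substituting it for the portion after $z$ gives a $\mathbf W$-open walk inside the same set with fewer colliders, a contradiction. So the path is active.

Finally, a walk as in part 2 is also a walk as in part 1, for every $\mathbf W$. ∎

### 8.2 Step 1: Skeleton Discovery

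*Proof of Lemma 2.* Let $\mathbf D$ be the set of observables $v\ne a$ joined to $a$ by an $\mathbf O$-open walk inside $\mathrm{An}(a,b)$. Then $\mathrm{An}(a,b,\mathbf D)=\mathrm{An}(a,b)$, and $b\notin\mathbf D$ by Lemma 1.

We first show that $\mathbf D$ separates $a$ and $b$. A path from $a$ to $b$ that is active given $\mathbf D$ would lie inside $\mathrm{An}(a,b)$. Let $v$ be its first observable non-collider, or $b$ if there is none. The portion up to $v$ is $\mathbf O$-open, so $v\in\mathbf D$. This is impossible both for a non-collider and for $b$.

We next show that each $v\in\mathbf D$ lies in $\text{PD-SEP}(a)$. Take an $\mathbf O$-open walk from $a$ to $v$ inside $\mathrm{An}(a,b)$. Each latent collider $z$ has a directed path to $\{a,b\}\cup\mathbf S$. Let $z'$ be the first non-latent vertex on that path, and replace the visit to $z$ with the detour
$$z\to\cdots\to z'\leftarrow\cdots\leftarrow z.$$
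Then shortcut all repeated visits to observables. The resulting walk is $\mathbf O$-open, its colliders lie in $\mathbf O\cup\mathbf S$, and its observables $a=v_0,v_1,\dots,v_r=v$ are distinct.

By ancestry, the portion from $v_{h-1}$ to $v_h$ is inside $\mathrm{An}(v_{h-1},v_h)$. These two vertices are thus adjacent in the MAAG by Lemma 1, and hence in $\mathbb G''$. Likewise, the portion from $v_{h-1}$ to $v_{h+1}$ is inside $\mathrm{An}(v_{h-1},v_h,v_{h+1})$. By Lemma 1, no set containing $v_h$ separates $v_{h-1}$ and $v_{h+1}$. So if $\langle v_{h-1},v_h,v_{h+1}\rangle$ is not a triangle in $\mathbb G''$, Step 1(b) made it a v-structure. The path $\langle v_0,\dots,v_r\rangle$ therefore places $v$ in $\text{PD-SEP}(a)$. ∎

### 8.3 Steps 2 to 6: Orienting with Separating Sets

*Proof of Lemma 3.* Let $\mathbf A=\mathrm{An}(a,b,\mathbf W)$. By Lemma 1, no $\mathbf W$-open walk joins $a$ and $b$ inside $\mathbf A$. If any of the three claims failed, Lemma 1 would produce such a walk, as follows.

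1. We would have $\mathbf W$-open walks from $a$ to $c$ and from $c$ to $b$, both inside $\mathbf A$. Their concatenation is $\mathbf W$-open because $c\notin\mathbf W\cup\mathbf S$.
2. We would have a $(\mathbf W\cup\{c\})$-open walk from $a$ to $b$ inside $\mathbf A$. It is also $\mathbf W$-open.
3. Put $\mathbf B=\mathrm{An}(a,b,\mathbf R)\subseteq\mathbf A$. We would have a $(\mathbf W\cap\mathbf B)$-open walk from $a$ to $b$ inside $\mathbf B$. It never visits $\mathbf W\setminus\mathbf B$, so it is $\mathbf W$-open. ∎

### 8.4 Step 7: Orientation Rules

*Proof of Lemma 4.* Let $\mathbf K$ be the set of vertices of $\mathbb G$ that are both ancestors and descendants of $b$. Since $b\notin\mathrm{An}(a)$, no descendant of $b$ lies in $\mathrm{An}(a)$. In particular, none is an ancestor of $\mathbf S$, so $b\preceq c\preceq b$ forces $c\in\mathbf K$. Every $u\in\mathbf K$ has $\mathrm{An}(u)=\mathrm{An}(b)$. By Lemma 1, an $\mathbf O$-open walk inside $\mathbf K$ between distinct observables therefore gives an undirected edge of the MAAG.

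Take an inducing path $\pi$ from $a$ to $b$. It lies inside $\mathrm{An}(a,b)$. Let $x$ be the vertex at which $\pi$ enters $\mathbf K$ for the last time, possibly $x=b$. The entering edge points into $x$, because every descendant of $b$ in $\mathrm{An}(a,b)$ belongs to $\mathbf K$. Choose directed paths from $x$ to $b$ and from $c$ to $b$, which lie inside $\mathbf K$, and form the walk
$$\omega:\qquad \underbrace{a\ \cdots\to x}_{\text{along }\pi}\to\cdots\to b\leftarrow\cdots\leftarrow c.$$
This walk visits $b$ exactly once, as a collider. List its visits to observables other than $b$, from $x$ onward and including $x$, as $w=w_1,\dots,w_r=c$. Cutting $\omega$ at these visits leaves $\mathbf O$-open pieces.

The piece from $a$ to $w$ is inside $\mathrm{An}(a,b)=\mathrm{An}(a,w)$, and $w\not\preceq a$. Hence $a ∗→ w$ in the MAAG.

The other pieces are inside $\mathbf K$, so consecutive $w_h$ are equal or joined by an undirected edge. Removing repetitions gives a path of undirected edges from $w$ to $c$ that avoids $b$.

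It remains to join $w$ to $b$. If $w$ comes after $b$ on $\omega$, use the portion between them. If $w$ comes before $b$, go back along $\omega$ to $x$ and then follow $\pi$ to $b$; here $x$ is either latent or $w$ itself. In both cases the walk is $\mathbf O$-open and inside $\mathbf K$, so $w − b$. ∎

### 8.5 Main Result

*Proof of Theorem 1.* By the global Markov property and faithfulness, a test succeeds exactly when the tested set separates the pair. Lemmas 1 and 2 show that Step 1 returns the adjacencies of the MAAG, with circles at all ends. This is a partially oriented MAAG.

All later changes replace circles. By Sections 5.3 and 5.4, each replacement is correct provided that the earlier ones were. There are finitely many circles, so CCI terminates, and by induction its output is a partially oriented MAAG of $\mathbb G$. ∎
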